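# SHARP LIMITS ON THE SUCCESS LOST TO GROUP NORMALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When binary rewards from different environment variants are normalized together, the mean policy update can point away from higher mean success. Chojecki proved that, with one episode per variant, only constant normalizers exclude this. We determine when it happens under every fixed sampling design, and how much success it can cost. Alignment holds for all policy families exactly when the variant labels in a group are $(r+1)$-wise independent, where $r$ is the interpolation degree of the reciprocal normalizer. For fixed quotas we compute the exact misalignment constant of every normalizer. Under standard-deviation normalization of $k$ episodes, the mean update flow never loses more than $(k-1)/(4k^2)$ in success under quotas, stratification, or sampling without replacement. Under arbitrary sampling it never loses more than $1/\gamma-1=0.1382\ldots$, where $\gamma$ is the Goemans–Williamson constant. Both bounds hold for every group size, policy family, and training time, and both are asymptotically attained.

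## 1. Introduction

The problem studied here is *how much success a normalized group update can give up*. Group-relative policy optimization (GRPO) divides centered rewards by their standard deviation [2]. Chojecki [1, Theorem 4.4] considers groups containing one episode from each of $k$ variants. He proves that the mean update is aligned with mean success for every policy family if and only if the normalizer is constant, so GRPO fails for $k\ge4$. That theorem gives a sign, for one sampler, at one parameter value. It leaves open how large the error is, whether it accumulates, and which other samplers avoid it.

We characterize all aligned pairs of sampler and normalizer (Theorem 3.1) and replace the fixed-quota dichotomy by an exact constant (Theorem 3.3). Each of these results contains Chojecki's characterization. We then bound the total loss during training. With fixed quotas or any other stable sampler, GRPO loses less than a quarter of one expected success per group, and the quarter is optimal (Theorem 4.4). With unrestricted sampling, including ordinary one-prompt groups, the optimal bound uniform in $k$ is about 13.82 percentage points (Theorem 4.5).

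The heterogeneous potential is taken from [1, Theorem 4.3]; Lee obtains the same count objective on rollout trees [7]. For homogeneous groups, the implicit objective, its polynomial form, and its variance-stabilizing arcsine limit are known [3–6]. Difficulty bias motivates removing the normalizer or pooling it across prompts [8, 9]. Tiwari finds an unbounded relative cost for continuous rewards of unequal scales, and reports that pooling removes the effect in his experiments [10]. We know of no earlier sharp loss bound that is uniform over policies.

The supporting tools are classical. Extremal expectations of Bernoulli sums go back to Hoeffding [11], and the expansion behind our $1/4$ lower bound is the transformation-bias or risk-premium calculation of [12, 13]. We also use the Efron–Stein inequality [14], stable polynomials [15], and the trigonometric minimum of Goemans and Williamson [16].

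## 2. Variant samplers and worst-case loss

Fix $k\ge2$ and $N$ variants, each with parameter-independent dynamics and a binary verifier. A *policy family* gives each variant a trajectory law that is positive and differentiable in a shared parameter $\theta$ on a fixed finite support. Its success probabilities are $p_v(\theta)\in(0,1)$.

A *sampler* $\nu$ is a parameter-independent law of labels $(V_1,\dots,V_k)$. Shuffling a group does not affect its update, so we always take $\nu$ exchangeable. We assume $w_v=\mathbb P(V_1=v)>0$. The *fixed-quota* sampler has $N=k$ and uses every label once. A *homogeneous* sampler has $V_1=\dots=V_k$.

Given the labels, episodes are independent, with rewards $R_i$ and policy scores $S_i$. Put $M=\sum_iR_i$, $M_{-i}=M-R_i$, and $J(p)=\sum_vw_vp_v=\mathbb EM/k$. For positive normalizers $d_1,\dots,d_{k-1}$, write $u_m=1/d_m$ and $u_0=u_k=0$. The update is
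$$
\widehat g=\frac1k\sum_iA_iS_i,\qquad A_i=(R_i-M/k)\,u_M .
$$
Standard-deviation normalization is $d=s$, where $s_m=\sqrt{m(k-m)}/k$. Following [1], define
$$
a_m=\frac{(k-1-m)u_{m+1}+mu_m}{k}\quad(0\le m<k),\qquad H(m)=\sum_{j<m}a_j,\qquad \Phi(p)=\frac{\mathbb EH(M)}k. \tag{2.1}
$$
The increments are positive; let $a_*=\min_ma_m$. Subtraction gives
$$
k(a_m-a_{m-1})=(k-1-m)(u_{m+1}-u_m)+(m-1)(u_m-u_{m-1}). \tag{2.2}
$$

With the other rewards fixed, both $A_i$ and $H(M)$ are affine in $R_i$, with the same slope $a_{M_{-i}}$. The score identities $\mathbb E[S_i\mid V]=0$ and $\mathbb E[R_iS_i\mid V]=\nabla p_{V_i}$ therefore give
$$
\mathbb E\widehat g=\sum_vw_vh_v\nabla p_v=\nabla_\theta\Phi,\qquad \frac{\partial\Phi}{\partial p_v}=w_vh_v,\qquad h_v=\mathbb E[a_{M_{-1}}\mid V_1=v]\ge a_*. \tag{2.3}
$$
This is [1, Theorem 4.3] averaged over the labels.

**Definition 2.1** (Worst-case loss)**.** The loss of a sampler and normalizer is
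$$
\Delta(\nu,d)=\max\{J(p)-J(q):\ p,q\in[0,1]^N,\ \Phi(q)\ge\Phi(p)\}.
$$
For the fixed-quota sampler we write $\Delta_k(d)$.

If $\Delta>0$, a maximizing pair has $q\ne\mathbf 1$. Raising $q$ slightly and then perturbing both vectors shows that $\Delta$ is approached by interior pairs with $\Phi(q)>\Phi(p)$.

**Proposition 2.2** (Loss during training)**.** *For all $p,q\in[0,1]^N$,*
$$
J(p)-J(q)\le\Delta+\frac{(\Phi(p)-\Phi(q))_+}{a_*}. \tag{2.4}
$$
*In any policy family, the flow $\dot\theta=\mathbb E\widehat g$ never falls more than $\Delta$ below an earlier value of $J$, and any maximizer of $\Phi$ has success within $\Delta$ of the supremum. Neither statement holds with a smaller constant, even for smooth one-parameter families.*

*Proof.* If $\Phi(q)<\Phi(p)$, move $q$ toward $\mathbf1$ until the potentials agree. By (2.3), this raises $J$ by at most $(\Phi(p)-\Phi(q))/a_*$, which proves (2.4). The two guarantees follow, since the flow does not decrease $\Phi$.

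For optimality, suppose $\Delta>0$. Take interior $p,q$ with $\Phi(q)>\Phi(p)$ and $J(p)-J(q)>\Delta-\varepsilon$. Let $\sigma$ be the coordinatewise logistic function and put $z(t)=(1-t)\operatorname{logit}p+t\operatorname{logit}q$. The map $\tau\mapsto\Phi(\sigma(z(t)+\tau\mathbf1))$ has positive derivative and range $(0,\Phi(\mathbf1))$. The implicit function theorem gives a smooth $\tau(t)$ on $[0,1]$, vanishing at both ends, such that
$$
\Phi\bigl(\sigma(z(t)+\tau(t)\mathbf1)\bigr)=(1-t)\Phi(p)+t\Phi(q).
$$
Use these success probabilities, with $t=e^{-\theta^2}$, in a two-action policy that observes its label. The flow converges to the unique maximizer $\theta=0$, whose success vector is $q$. Started at large $\theta$, it begins arbitrarily close to $p$. □

The flow guarantee also holds for $\dot\theta=P(t)\mathbb E\widehat g$ with $P(t)$ positive semidefinite, because $\Phi$ remains nondecreasing.

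## 3. Alignment across samplers

Call $(\nu,d)$ *aligned* if $\nabla J^{\mathsf T}\mathbb E\widehat g\ge0$ for every policy family and every parameter value.

**Theorem 3.1** (Alignment and limited independence)**.** *Let $r\le k-2$ be the degree of the polynomial interpolating $m\mapsto1/d_m$ on $\{1,\dots,k-1\}$. The following are equivalent:*

1. *$(\nu,d)$ is aligned;*
2. *$\Delta(\nu,d)=0$;*
3. *the labels $V_1,\dots,V_{r+1}$ are independent.*

*Proof.* We show that each condition is equivalent to
$$
\Phi(p)=\Phi(J(p)\mathbf1)\quad\text{for all }p\in(0,1)^N. \tag{3.1}
$$
The function $x\mapsto\Phi(x\mathbf1)$ has positive derivative, so (3.1) implies the first two conditions.

At an interior $p$, a one-parameter logistic policy realizes any derivative vector $\xi$. If the positive vectors $(w_v)$ and $(w_vh_v)$ are not proportional, some $\xi$ has inner products of opposite signs with them. Alignment therefore makes $\Phi$ constant on each convex level set of $J$, which gives (3.1).

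If (3.1) fails, two interior vectors have equal $J$ and different $\Phi$. Slightly lowering the one with larger $\Phi$ shows that $\Delta>0$.

For the third condition, let $U$ be the interpolating polynomial. On $0\le m<k$,
$$
ka_m=(k-1)U(m+1)-m\,[U(m+1)-U(m)],
$$
since $U(0)$ and $U(k)$ have zero coefficients. The coefficient of $m^r$ on the right is $k-1-r\ne0$ times that of $U$. Hence $H(m)=\sum_{j=1}^{r+1}c_j\binom mj$ with $c_{r+1}\ne0$. Counting successful subsets gives
$$
k\Phi(p)=\sum_{j=1}^{r+1}c_j\binom kj\,\mathbb E[p_{V_1}\cdots p_{V_j}].
$$
Independence makes the $j$th expectation equal to $J(p)^j$, proving (3.1). Conversely, the homogeneous parts of degree $r+1$ in (3.1) give $\mathbb E[p_{V_1}\cdots p_{V_{r+1}}]=(\sum_vw_vp_v)^{r+1}$. Thus the multiset of these labels has its iid law. Exchangeability then determines their ordered law. □

**Corollary 3.2** (Quotas and standard deviation)**.** *A sampler with deterministic counts of at least two variants is aligned exactly when $d$ is constant. Standard-deviation normalization is aligned exactly when the labels are $(2\lfloor k/2\rfloor-1)$-wise independent.*

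*Proof.* If label $v$ always occurs $n$ times, with $0<n<k$, then $\mathbb P(V_1=V_2=v)=\frac{n(n-1)}{k(k-1)}<w_v^2$. Alignment therefore holds exactly when $r=0$.

In the variable $t=2m/k-1$, we have $1/s_m=2(1-t^2)^{-1/2}$. This function is even and the nodes are symmetric, so $r\le2\lfloor k/2\rfloor-2$. Its power series shows that every even-order derivative is positive. A divided difference of order $2\lfloor k/2\rfloor-2$ is consequently positive, and equality holds. □

Full independence is never necessary. Uniform labels in $\mathbb Z/N\mathbb Z$ conditioned to sum to zero are $(k-1)$-wise independent, hence aligned for every normalizer.

To measure the failure under fixed quotas, put $\bar a_m=[(k-m)a_m+ma_{m-1}]/k$ for $0\le m\le k$, omitting terms with zero coefficient. Define
$$
\kappa(d)=\max_{0<m<k}\frac{m(k-m)\,|a_m-a_{m-1}|}{k^2\,\bar a_m}. \tag{3.2}
$$
By the degree calculation above, $\kappa(d)=0$ exactly when $d$ is constant.

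**Theorem 3.3** (The exact misalignment constant)**.** *Under fixed quotas, let $D=\max_{i,j}\|\nabla p_i-\nabla p_j\|$ and $\lambda=\mathbb E\bar a_M>0$. Then*
$$
\|\lambda^{-1}\mathbb E\widehat g-\nabla J\|\le\kappa(d)D. \tag{3.3}
$$
*Hence $\|\nabla J\|\ge\kappa(d)D$ implies $\nabla J^{\mathsf T}\mathbb E\widehat g\ge0$. This threshold is exact: for every $0\le c<\kappa(d)$, some one-parameter logistic family has $\|\nabla J\|>cD$ and $\nabla J^{\mathsf T}\mathbb E\widehat g<0$. Moreover,*
$$
\Delta_k(d)\le\kappa(d). \tag{3.4}
$$

*Proof.* Index episodes by their variants. Let vectors $\xi_1,\dots,\xi_k$ have mean $\bar\xi$ and diameter $D_\xi$. In a group with $0<M=m<k$, let $\xi^+$ and $\xi^-$ be their averages over successes and failures. Then
$$
\frac1k\sum_ia_{M_{-i}}\xi_i=\bar a_m\bar\xi+\frac{m(k-m)}{k^2}(a_{m-1}-a_m)(\xi^+-\xi^-). \tag{3.5}
$$
For $m\in\{0,k\}$, only the first term is present. Since $\|\xi^+-\xi^-\|\le D_\xi$, taking expectations gives
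$$
\Bigl\|\frac1k\sum_ih_i\xi_i-\lambda\bar\xi\Bigr\|\le\lambda\kappa D_\xi. \tag{3.6}
$$
The choice $\xi_i=\nabla p_i$ proves (3.3), and Cauchy–Schwarz gives the alignment criterion.

For exactness, let $m$ attain (3.2) and choose $c'\in(c,\kappa)$. Take scalars $\xi_i$ that are constant on the first $m$ indices and on the remaining indices, with mean $c'$ and diameter one. Order the two values so that the last term of (3.5) is negative when exactly the first $m$ episodes succeed. Realize $\xi$ as the derivative of a logistic family at an interior $p$. As $p$ approaches the indicator of the first $m$ indices, the mean update tends to $\bar a_m(c'-\kappa)<0$, while $J'=c'$.

Finally, $J$ and $\Phi$ are symmetric, so we may sort both $p$ and $q$ in decreasing order. For $\xi=p-q$ and $i<j$, the number $\xi_i-\xi_j=(p_i-p_j)-(q_i-q_j)$ is a difference of two numbers in $[0,1]$. Thus $D_\xi\le1$. If $J(p)-J(q)=\bar\xi>\kappa$, then (3.6) makes $\Phi$ strictly increasing along the segment from $q$ to $p$. This proves (3.4). □

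**Corollary 3.4** (Smooth normalizers)**.** *Let $d_m=f(m/k)$, where $f$ is positive and continuously differentiable on $(0,1)$. If $\alpha=\sup_xx(1-x)|f'(x)|/f(x)\le1$, then*
$$
\Delta_k(d)\le\kappa(d)\le\frac\alpha k\quad(k\ge2),\qquad \liminf_{k\to\infty}k\Delta_k(d)\ge\frac\alpha2 .
$$

*Proof.* For $1\le j\le k-2$, put $n=k-1-j$. Integrating the bound on $f'/f$ shows that $u_j/u_{j+1}$ and its reciprocal are both at most
$$
[(1+1/j)(1+1/n)]^\alpha\le(1+\alpha/j)(1+\alpha/n).
$$
Therefore $(1-\alpha/n)u_j\le(1+\alpha/j)u_{j+1}$ and $(1-\alpha/j)u_{j+1}\le(1+\alpha/n)u_j$. Together these give
$$
j(k-1-j)\,|u_{j+1}-u_j|\le\alpha ka_j,
$$
which also holds trivially at $j=0$ and $j=k-1$. Multiply (2.2) by $m(k-m)$ and apply this inequality at $j=m$ and $j=m-1$. The result is $m(k-m)|a_m-a_{m-1}|\le\alpha k\bar a_m$, so $\kappa\le\alpha/k$. The lower bound is Proposition A.1. □

Standard-deviation normalization has $\alpha=1/2$. Division by the group mean or variance has $\alpha=1$. The next section closes the factor of two for standard deviation.

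## 4. Cumulative loss across samplers

A sampler is *stable* if $G(x)=\mathbb E\prod_ix_{V_i}$ is nonzero whenever every $x_v$ has positive imaginary part. This is the negative-dependence condition of [15], with repeated labels allowed.

Independently drawn labels, with possibly different laws before shuffling, are stable because $G$ is a product of nonnegative linear forms. This covers arbitrary quotas and stratification. For uniform sampling without replacement, $G$ is proportional to the $(N-k)$th derivative of $\prod_v(t+x_v)$ at $t=0$, which is nonzero by the Gauss–Lucas theorem. Independent concatenations of stable samplers are also stable.

**Proposition 4.1** (Fixed quotas are the worst stable sampler)**.** *For every stable $\nu$ and every $d$, $\Delta(\nu,d)\le\Delta_k(d)$.*

*Proof.* For interior $p$, the degree-$k$ polynomial $\mathbb Ez^M=G(\mathbf1-p+zp)$ has positive coefficients and no zero in the upper half-plane. All its zeros are therefore negative reals, and it factors as $\prod_{i=1}^k(1-\tilde p_i+\tilde p_iz)$ with $\tilde p_i\in(0,1)$. Thus $M$ has the fixed-quota law at $\tilde p$. Both $J$ and $\Phi$ depend only on that law, and interior pairs approach $\Delta$. □

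Call $d$ *tempered* if $1/d_m=\chi(1/s_m)$ for a positive, nondecreasing, concave function $\chi$ on $(0,\infty)$. Examples are $s_m$, its Bessel correction, $s_m+\varepsilon$, $\sqrt{s_m^2+\varepsilon}$, and $s_m^c$ for $0\le c\le1$. Put $\phi_m=\arcsin\sqrt{m/k}$ and $\delta_m=\phi_{m+1}-\phi_m$.

**Lemma 4.2** (Truncated normalizers)**.** *For a fixed sampler, an upper bound on $\Delta$ holds for all tempered normalizers if it holds for every truncation $d_m=\max\{s_m,s_j\}$, $1\le j\le k/2$. Each truncation satisfies $a_m=a_{k-1-m}$ and $a_m^2\le k-1$. For $1\le m\le k/2$, it also satisfies*
$$
0\le a_m^{-2}-a_{m-1}^{-2}\le\frac{k-2m}{k^2},\qquad \frac{a_{m-1}}{\delta_{m-1}}\le\frac{a_m}{\delta_m}. \tag{4.1}
$$

*Proof.* Interpolate linearly through the origin and the points $(1/s_j,\chi(1/s_j))$, and continue as a constant. This function of $t$ is concave and nondecreasing, so it is a nonzero nonnegative combination of the functions $\min\{t,1/s_j\}$. The bound $\Delta\le\Delta_0$ says that $J(p)-J(q)>\Delta_0$ implies $\Phi(p)>\Phi(q)$. Since $\Phi$ is linear in $u$, such combinations preserve it.

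Let $b_m$ be the increments for $d=s$. By (2.1), $kb_m/(k-1)$ is a weighted average of $1/s_m$ and $1/s_{m+1}$, with weight zero on an undefined endpoint. The value $1/s_j$ never lies strictly between two consecutive values. The increments of the truncation are therefore
$$
a_m=\min\{b_m,c\},\qquad c=\frac{k-1}{ks_j}.
$$

Both $b_m$ and $\delta_m$ are symmetric under $m\mapsto k-1-m$ and nonincreasing for $m\le k/2$. For $b$, this follows from (2.2) when $m<k/2$ and from symmetry when $m=k/2$. For $\delta$, it holds because the derivative of $\arcsin\sqrt x$ is convex and symmetric about $1/2$. In particular, $a_m^2\le b_0^2=k-1$.

Substitution in (2.1) gives
$$
b_m=\cot\phi_{m+1}+\tan\phi_m=\frac{\cos\delta_m}{\sin\phi_{m+1}\cos\phi_m}.
$$
Use $2\sin\phi_{m+1}\cos\phi_m=\sin(\phi_{m+1}+\phi_m)+\sin\delta_m$ and $\sin(\phi_{m+1}+\phi_m)\sin\delta_m=1/k$ to obtain
$$
b_m^{-2}=\frac{(m+1)(k-m)}{k^2}+\Bigl(\frac{1+k\sin^2\delta_m}{2k\cos\delta_m}\Bigr)^2,\qquad
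\frac{b_m}{\delta_m}=\frac{k\sin2\delta_m}{\delta_m(1+k\sin^2\delta_m)}.
$$
The squared term increases with $\delta_m\in(0,\pi/2)$, and the last fraction decreases. This proves (4.1) for $b$. It passes to $a$ because $a_m^{-2}=\max\{b_m^{-2},c^{-2}\}$ and $a_m/\delta_m=\min\{b_m/\delta_m,c/\delta_m\}$. □

The key step bounds the success count by a quadratic function of its potential.

**Lemma 4.3** (Quadratic majorants)**.** *Fix a truncation and write $y_j=H(j)$. For $0\le m<k$, put*
$$
Q_m(y)=m+\frac{y-y_m}{a_m}+\beta_m(y-y_m)(y-y_{m+1}),\qquad \beta_m=\frac{k-1-m}{4k^2}.
$$
*Then $Q_m(y_j)\ge j$ for all $0\le j\le k$.*

*Proof.* Write $Q=Q_m$, $\beta=\beta_m$, and $e_j=1/a_j-\beta a_j$. These numbers are positive because $\beta a_j^2<1$. They are symmetric in $j$ and nondecreasing toward the center. Since $e_j^2=a_j^{-2}-2\beta+\beta^2a_j^2$, (4.1) gives $e_j^2-e_{j-1}^2\le(k-2j)/k^2$ for $1\le j\le k/2$. Consequently
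$$
e_l^2-e_i^2\le\frac{(l-i)(k-1-i-l)_+}{k^2}\qquad(0\le i<l<k). \tag{4.2}
$$
Indeed, if $i+l\ge k-1$, then $l$ is at least as far from the center as $i$, so the left side is nonpositive. Otherwise, sum the one-step bounds from $i+1$ to $\min\{l,k-1-l\}$.

Put $K_j=e_j^2-4\beta j$. When $i$ or $l$ equals $m$, the right side of (4.2) is at most $4\beta(l-i)$. Hence $K_j\ge K_m$ for $j<m$, and $K_j\le K_m$ for $j>m$.

The expression $Q'^2-4\beta Q$ is constant, and its value at $y_m$ is $K_m$. Let $\rho_j=Q(y_j)-j$, so that $\rho_m=\rho_{m+1}=0$. Using also $Q(y_{j+1})-Q(y_j)=a_jQ'(y_j)+\beta a_j^2$, we obtain
$$
Q'(y_j)=e_j+\frac{\rho_{j+1}-\rho_j}{a_j},\qquad Q'(y_j)^2-e_j^2=K_m-K_j+4\beta\rho_j. \tag{4.3}
$$

Suppose $j<m$ and $\rho_j<0\le\rho_{j+1}$. The first identity gives $Q'(y_j)>e_j>0$, while the second gives $Q'(y_j)^2\le e_j^2$, a contradiction.

Suppose $j>m$ and $\rho_j\ge0>\rho_{j+1}$. Convexity and the first identity give $0<Q'(y_m)\le Q'(y_j)<e_j$, while the second gives $Q'(y_j)^2\ge e_j^2$, again a contradiction. Induction outward from $m$ and $m+1$ completes the proof. □

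**Theorem 4.4** (A quarter of one success per group)**.** *For every $k\ge2$, every stable sampler, and every tempered normalizer,*
$$
\Delta(\nu,d)\le\frac{k-1}{4k^2}. \tag{4.4}
$$
*For fixed quotas and standard-deviation normalization, $\lim_{k\to\infty}k\Delta_k(s)=1/4$.*

*Proof.* By Proposition 4.1 and Lemma 4.2, it suffices to treat fixed quotas and a truncation. The rewards are then independent. The Efron–Stein inequality [14, Theorem 3.1] states that a function $Y$ of these rewards satisfies $\operatorname{Var}Y\le\sum_i\mathbb E\operatorname{Var}(Y\mid R_{-i})$.

Take $Y=H(M)$. Since $Y$ and $A_i$ have the same slope in $R_i$,
$$
\operatorname{Var}Y\le\sum_i\mathbb E\operatorname{Var}(A_i\mid R_{-i})\le\mathbb E\sum_iA_i^2\le k. \tag{4.5}
$$
The last step uses $\sum_iA_i^2=ks_M^2/d_M^2\le k$ when $0<M<k$.

Fix $y\in[y_m,y_{m+1}]$ and put $z=m+(y-y_m)/a_m$, so that $Q_m(y)\le z$. For every success vector with $\mathbb EY=y$, Lemma 4.3 and (4.5) give
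$$
\mathbb EM\le\mathbb EQ_m(Y)=Q_m(y)+\beta_m\operatorname{Var}Y\le z+\frac{k-1-m}{4k}.
$$
Symmetry gives $H(k-M)=H(k)-H(M)$. Apply the same bound to the rewards $1-R_i$, with index $k-1-m$. It reads $k-\mathbb EM\le k-z+m/(4k)$. Therefore
$$
z-\frac m{4k}\le\mathbb EM\le z+\frac{k-1-m}{4k}.
$$

On each level set of $\Phi$, the value $J=\mathbb EM/k$ thus varies by at most $(k-1)/(4k^2)$. If $\Phi(q)>\Phi(p)$, shrink $q$ toward zero until equality holds; this only increases $J(p)-J(q)$. This proves (4.4). Corollary 3.4 with $\alpha=1/2$ supplies the matching limit. □

Without stability, the loss need not vanish as groups grow. Let $\Psi(x)=\frac2\pi\arcsin\sqrt x$. The Goemans–Williamson constant [16] is
$$
\gamma=\min_{0<x\le1}\frac{\Psi(x)}x=\min_{0<t\le\pi}\frac{2t}{\pi(1-\cos t)}=0.87856\ldots
$$

**Theorem 4.5** (Unrestricted samplers)**.** *For every $k\ge2$, every sampler, and every tempered normalizer,*
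$$
\Delta(\nu,d)\le\frac1\gamma-1=0.1382\ldots \tag{4.6}
$$
*For $d=s$, homogeneous groups on two variants with suitable fixed weights attain this value in the limit $k\to\infty$.*

*Proof.* By Lemma 4.2, consider a truncation. Let $1\le n\le k/2$. By (4.1) and symmetry, the $2n$ outermost indices carry the largest values of $a_m$ and the smallest values of $a_m/\delta_m$. Compare their averages with the averages over all indices, using uniform weights for $a_m$ and weights $\delta_m$ for $a_m/\delta_m$. This gives
$$
\frac nk\le\frac{H(n)}{H(k)}\le\frac{2\phi_n}{\pi}=\Psi(n/k).
$$
For $m\ge k/2$, reflection of the upper bound gives $H(m)/H(k)\ge\Psi(m/k)\ge\gamma m/k$. The lower bound covers $m\le k/2$. Reflecting once more, for all $0\le m\le k$,
$$
\gamma\,\frac mk\le\frac{H(m)}{H(k)}\le1-\gamma+\gamma\,\frac mk. \tag{4.7}
$$
If $\Phi(q)\ge\Phi(p)$, taking expectations yields $\gamma J(p)\le1-\gamma+\gamma J(q)$. This proves (4.6). Attainment is Proposition A.2. □

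## 5. Finite-group calculations

Table 1 compares the three regimes at the same budget of $k$ episodes per group.

Table 1. Worst-case loss of mean success under standard-deviation normalization.

| Sampler | Bound for every $k$ | Sharpness |
|---|---|---|
| $(2\lfloor k/2\rfloor-1)$-wise independent | $0$ | Every other sampler has positive loss |
| Stable | $(k-1)/(4k^2)$ | Fixed quotas give $(1+o(1))/(4k)$ |
| Arbitrary | $1/\gamma-1$ | Homogeneous groups give $1/\gamma-1-o(1)$ |

At $k=4$, the increments are $a_0=a_3=\sqrt3$ and $a_1=a_2=1+1/\sqrt3$. Hence $\kappa(s)=(7-4\sqrt3)/4<0.018$. The negative-alignment example in [1, Section 5] has $|J'|/D=1/284$, about one fifth of this threshold.

The same group size admits a much larger cumulative loss than that one-step example exhibits. For $p=0.257\cdot\mathbf1$ and $q=(1,0,0,0)$,
$$
4\Phi(p)=1.028\,a_1+(a_0-a_1)(1-0.743^4+0.257^4)<1.730<\sqrt3=4\Phi(q).
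$$
Together with (3.4), this gives $0.007\le\Delta_4(s)<0.018$.

At $k=16$ and $k=64$, Theorem 4.4 limits the loss under stable sampling to $1.47$ and $0.39$ percentage points. These figures evaluate the formulas above; they are not measurements of language-model training.

## 6. Sampling noise, dependence, and scope

The bounds extend to sampled updates, with an error controlled by the step sizes.

**Proposition 6.1** (A time-uniform stochastic bound)**.** *Suppose $\theta\mapsto\Phi(p(\theta))$ has $L$-Lipschitz gradient and $\|\widehat g\|\le B$ almost surely. Let $\theta_{t+1}=\theta_t+\eta_t\widehat g_t$, with fresh groups and deterministic steps $0<\eta_t\le\eta$. With probability at least $1-\varepsilon$, simultaneously for all $T$,*
$$
J(\theta_T)\ge J(\theta_0)-\Delta(\nu,d)-\frac{B^2}{2a_*}\Bigl(\eta\log\frac1\varepsilon+L\sum_{t<T}\eta_t^2\Bigr).
$$

*Proof.* Put $g_t=\nabla_\theta\Phi(\theta_t)$ and $X_t=\eta_tg_t^{\mathsf T}\widehat g_t$. Given the past, $X_t$ has mean $\eta_t\|g_t\|^2$ and absolute value at most $\eta_tB\|g_t\|$. For $c=2/(\eta B^2)$, Hoeffding's lemma [14, Lemma 2.2] gives
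$$
\mathbb E[e^{-cX_t}\mid\text{past}]\le\exp\bigl(-c\eta_t\|g_t\|^2+c^2\eta_t^2B^2\|g_t\|^2/2\bigr)\le1 .
$$
By the maximal inequality for nonnegative supermartingales, with probability at least $1-\varepsilon$ every partial sum of the $X_t$ is at least $-c^{-1}\log(1/\varepsilon)$. Smoothness gives $\Phi(\theta_T)-\Phi(\theta_0)\ge\sum_{t<T}(X_t-LB^2\eta_t^2/2)$. Apply (2.4). □

For $d=s$, we have $a_*\ge2(k-1)/k\ge1$. Any uniform bound on the score norms can serve as $B$, since $\sum_iA_i^2\le k$.

Choosing one base problem first and then sampling its variants need not be stable; Theorem 4.5 covers that design. Inequality (4.7) uses no independence at all. The bound $1/\gamma-1$ therefore also applies to Lee's shared-prefix update, whose mean on a fixed rollout tree is $\nabla\mathbb EH(M)/k$ [7, Theorem 3].

The results concern binary rewards, on-policy sequence scores, and fixed samplers, without clipping, length weights, or KL penalties. They bound deterioration and the suboptimality of potential maximizers, but do not guarantee convergence to a maximizer. The exact value of $\Delta_k(s)$ for finite $k\ge4$, and the factor of two in Corollary 3.4 for general normalizers, remain undetermined.

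## Appendix A. Large-group limits

**Proposition A.1** (Uniform and specialized policies)**.** *Under the assumptions of Corollary 3.4, $\liminf_kk\Delta_k(d)\ge\alpha/2$.*

*Proof.* Fix $x\in(0,1)$ and $t\in\mathbb R$. Put $F=1/f$ and $n=\lfloor kx\rfloor$, and for large $k$ let $Z\sim\mathrm{Binomial}(k,(n+t)/k)$. By (2.1) and (2.2), $a_n\to F(x)$ and $k(a_m-a_{m-1})\to F'(x)$ uniformly for $|m-n|\le k^{2/3}$.

The remainder $H(j)-H(n)-a_n(j-n)$ is a sum of the differences $a_m-a_{m-1}$ over indices between $j$ and $n$. Its weights are nonnegative and total $(j-n)(j-n-1)/2$.

The hypothesis on $f$ gives $u_m\le k/f(1/2)$, so $H(k)=O(k^2)$. The probability that $|Z-n|>k^{2/3}$ decays faster than every power of $k$, so this event contributes $o(1)$. Since $\mathbb E[(Z-n)(Z-n-1)]=kx(1-x)+O(1)$,
$$
\mathbb EH(Z)-H(n)\longrightarrow tF(x)+\tfrac12x(1-x)F'(x)=F(x)(t-t_0),\qquad t_0=\frac{x(1-x)f'(x)}{2f(x)}.
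$$

Compare the constant success vector $\frac{n+t}k\mathbf1$ with a vector of $n$ ones and $k-n$ zeros. If $t$ lies strictly between $0$ and $t_0$, then for large $k$ the vector with larger $\Phi$ has $J$ smaller by $|t|/k$. Hence $\liminf_kk\Delta_k(d)\ge|t_0|$. Take the supremum over $x$. □

**Proposition A.2** (Two homogeneous variants)**.** *There are fixed weights $(w_1,w_2)$ for which homogeneous sampling satisfies $\liminf_k\Delta(\nu,s)\ge1/\gamma-1$.*

*Proof.* For $d=s$,
$$
\frac{H(m)}k=\frac1k\sum_{j=1}^m\sqrt{\frac{k-j}j}+\frac1k\sum_{j=0}^{m-1}\sqrt{\frac j{k-j}}.
$$
These are Riemann sums of monotone integrable functions whose sum is $1/\sqrt{x(1-x)}$. Hence $H(m)/k-\pi\Psi(m/k)\to0$ uniformly in $m$. Under homogeneous sampling, the law of large numbers gives $\Phi(p)\to\pi\sum_vw_v\Psi(p_v)$.

Choose $x>0$ with $\Psi(x)=\gamma x$. Since $\gamma<1$, $\Psi(1)=1$, and $\Psi(t)\ge t$ on $[0,1/2]$, we have $1/2<x<1$ and $1/2<\gamma x<1$. Set
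$$
w_1=\frac1{\gamma x}-1\in(0,1),\qquad w_2=1-w_1,\qquad p=(x,x),\qquad q=(1-x,1).
$$
Because $\Psi(1-x)=1-\gamma x$, both potentials tend to $\pi\gamma x$. On the other hand, $J(p)-J(q)=x(1+w_1)-1=1/\gamma-1$. Apply (2.4) with $a_*\ge1$. □
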